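# Active Learning on Weighted Graphs with Fewer Samples and a Near-Optimal Number of Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact recovery of a binary signal on a weighted graph from the labels of a few chosen nodes. The weighted $S^2$ algorithm does this one sample at a time, and its guarantee charges a logarithmic factor to every boundary node. We give a polynomial-time algorithm that improves both the number of samples and the amount of adaptivity. Its search cost is governed by a metric entropy of the cut, which can remove the logarithmic factor altogether. In the parameters of the weighted $S^2$ bound, the two leading coefficients fall from $2$ and $2$ to $1$ and $1/2$, and these values are optimal. The samples are requested in only $\tilde O(\sqrt n)$ batches on every $n$-node graph. More generally, a sufficient budget $B$ allows a cut with $b$ boundary nodes to be recovered in $\tilde O(\min\{b,n/B\})$ batches. A lower bound matches this trade-off up to logarithmic factors.

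**Index Terms:** active learning on graphs, batch sampling, query complexity, round complexity

## 1. Introduction

Let $G=(V,E)$ be a connected graph on $n$ nodes, in which each edge $e$ has a length $l_e>0$ measuring the dissimilarity of its ends. An unknown nonconstant signal $f:V\to\{-1,+1\}$ labels the nodes. We wish to find the *cut* $C$, the set of edges with oppositely labeled ends, by sampling $f$ at few nodes. The ends of the cut edges form the *boundary* $\partial C$, and we write $b=|\partial C|$.

When labels come from experts or experiments, both the number of labels and the time spent waiting for them matter. A *round* is a set of nodes whose labels are requested together. The choice of this set may depend on the answers from earlier rounds.

Existing methods mostly lie at two extremes. Non-adaptive methods [4, 5, 6] use one round and aim at an approximation of $f$. Boundary-search methods recover $C$ exactly, but wait for each label before choosing the next node. The second line starts with the binary searches of Afshani et al. [3] and the $S^2$ algorithm of Dasarathy, Nowak and Zhu [2]. En Gad, Gadde, Avestimehr and Ortega [1] extended $S^2$ to weighted graphs. Their main theorem gives recovery with probability $1-\epsilon$ from

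$$
S_0+m\left\lceil 2\log\frac{l_n}{l_{\rm cut}}\right\rceil+(b-m)\left\lceil 2\log\frac{l_\kappa}{l_{\rm cut}}\right\rceil \tag{1}
$$

samples, where $\log$ is to base 2 and

$$
S_0=\frac{\log(1/(\beta\epsilon))}{\log(1/(1-\beta))}.
$$

Here $l_n$ is the diameter and $l_{\rm cut}$ is the least length of a cut edge. The balance $\beta$, the number $m$ of cut components and the clustering length $l_\kappa$ are recalled in Section 3.1. For unit lengths, the bound of [2] has the same form without the factors 2.

Later work treats hypergraphs [7], convex classes [8, 9], and approximate recovery under expansion assumptions [10]. Packing numbers of the ambient space appear in [8], under convexity and margin assumptions. For arbitrary signals, we know of no sample bound that supersedes those of [1, 2, 3], and of no trade-off between samples and rounds.

We prove three results. The notation $\tilde O$ hides factors polylogarithmic in $n$, $1/\epsilon$ and $l_n/l_{\rm cut}$.

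1. **Fewer samples.** The cut can be recovered from $S_0+H+O(b\log(2+H/b))$ samples, where $H$ adds up the packing numbers of the cut over all scales. It satisfies
$$
H\le m\log\frac{l_n}{l_{\rm cut}}+\Big(\frac b2-m\Big)^{+}\log\frac{l_\kappa}{l_{\rm cut}}+3b, \tag{2}
$$
and it can be smaller than the right side by a factor of order $\log n$.

2. **Few rounds.** The same algorithm uses $\tilde O(\sqrt n)$ rounds, however large the boundary is. If its first round contains $S\le n$ random nodes, it uses $\tilde O(n/S)$ rounds.

3. **Optimality.** The leading coefficients in the resulting sample bound cannot be lowered, and the number of rounds is optimal up to logarithmic factors.

The algorithm keeps the random seeding of [2, 3] and draws on several classical tools. These are the greedy Steiner tree [11], alphabetic codes and unbounded search [12, 13], binary search with backtracking [14], online-to-batch conversion [15], sample compression [16], and random nodes that hit long paths [17].

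## 2. A Batch Algorithm for Weighted Graphs

We first recall weighted $S^2$ and explain the obstacle to running it in batches. We then describe the new algorithm, which is analyzed in Section 3.

### 2.1 Weighted $S^2$ and Open Paths

A cut edge is *discovered* once both its ends are sampled. A path is *open* if its ends are sampled and oppositely labeled, it has at least one inner node, and all its inner nodes are unsampled. Weighted $S^2$ repeatedly samples near the midpoint of a shortest open path.

Let $s$ be the largest number of open paths with pairwise disjoint interiors. By Menger's theorem, some set of $s$ unsampled nodes meets every open path. To see this, merge the positive sampled nodes into a source and the negative ones into a sink, and delete the edges between source and sink. We call such a set a *separator*. A maximum flow computation gives both the paths and the separator.

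Sampling a separator advances on all open paths in one round. Its cost can be charged to the $s$ new boundary nodes on the disjoint paths, provided that we find a constant fraction of them. However, separate binary searches may spend $\log n$ samples on each of them, which loses the benefit of a clustered cut. We therefore let the searches share information through a tree.

### 2.2 Searching Along a Tree

The algorithm grows a rooted tree $T\subseteq G$. Some nodes of $T$, including the root, are *marked*, and every node that is marked is also sampled. Let $\phi(z)$ be the node of $T$ nearest to $z$ in $G$, with ties broken in a fixed order.

To *attach* $z$, add to $T$ a shortest path from $z$ to $\phi(z)$, called a *branch*, and mark both its ends. This operation does not depend on labels. Many nodes can therefore be attached in succession, and the new marks sampled in a single round.

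The marks divide $T$ into *segments*, which are paths with marked ends and unmarked inner nodes. Each segment lies within one branch. A segment is *mixed* if its ends have different labels, and *pending* if it is mixed and has at least two edges. The tree is *resolved* if no segment is pending.

Let $\mu$ be the number of mixed segments. For $p\in T$, let $h(p)$ be the label of the first marked node on the path from $p$ to the root, counting $p$ itself.

**Search.** Consider a path with oppositely labeled ends, and positive weights $\pi(e)$ on its edges with sum at most 1. Gilbert and Moore [12] showed that for positive $q_1,\dots,q_j$ with sum at most 1, there is a binary tree with leaves $1,\dots,j$, in this order, in which leaf $i$ has depth at most $\log(1/q_i)+2$.

Apply this to the weights $(\pi(e)+1/n)/2$. Each inner vertex of the binary tree splits a subpath at a node. Sample that node, and continue in the part whose ends have different labels. The search ends at a cut edge $e$, oriented like the ends of the path, after at most

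$$
\min\{\log(1/\pi(e)),\ \log n\}+3 \tag{3}
$$

samples.

**Test.** Since $l_{\rm cut}$ is unknown, the algorithm keeps a global upper estimate $a$, initially $2l_n$. A test assigns a *window* to a pending segment $[u,v]$.

If the segment has length at most $a/2$, the window is the whole segment and is called *narrow*. Otherwise, let $u'$ be the node of the segment farthest from $u$ among those within distance $a/4$ of $u$. Define $v'$ symmetrically, and sample both. If $f(u')\ne f(u)$, take $[u,u']$ as a narrow window. Failing that, if $f(v')\neq f(v)$, take $[v',v]$ as a narrow window. In the remaining case the window is $[u',v']$ and is called *wide*.

In every case the ends of the window have labels $f(u)$ and $f(v)$, in this order. A narrow window is searched with $\pi(e)=2l_e/a$. A wide window is searched with

$$
\pi(e)=\frac{F(g_e)-F(g_e+l_e)}2,\qquad F(t)=\frac1{\ln(3+4t/a)}, \tag{4}
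$$

where $g_e$ is the distance from $e$ to the nearer end of the *segment*. The weights (4) have sum at most $F(0)<1$, by telescoping from each end.

**Resolve.** Repeat the following *pass* until the tree is resolved.

1. Test pending segments in groups of sizes $1,2,4,\dots$, one group per round. Stop when a group yields a narrow window or all pending segments have been tested.
2. Search in parallel all the wide windows obtained, and one narrow window if there is one.
3. Mark the ends of the edges found. If a narrow window was searched, set $a$ to the length of the edge found in it.

Each searched segment is replaced by a single cut edge and at most two unmixed segments, so Resolve terminates.

**Advance.** Let $P$ be an open path. If the prediction $h\circ\phi$ is wrong at an end of $P$, call that end $z$. Otherwise the prediction changes sign across some edge of $P$. Sample the ends of that edge, and let $z$ be an end where the prediction is wrong, if there is one. If a node $z$ was found, attach it and call Resolve.

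### 2.3 Searching Many Paths at Once

**Estimate.** This procedure predicts the labels of a list of nodes. It has two stages, each of which draws entries of the list independently and uniformly.

Put $\eta=10^{-4}$. A stage has *checkpoints* after $t=1/\eta,\,2/\eta,\,4/\eta,\dots$ draws, and the new marks are sampled at these checkpoints. The stage ends at the first checkpoint at which $\mu$ has grown by at most $\eta t$ since the stage began.

1. Attach each drawn node. If the stage ends after $\tau$ draws, choose $I$ uniformly from $\{1,\dots,\tau\}$. Let $\psi$ be the map $\phi$ as it was just before the $I$-th attachment. Call Resolve.
2. For each drawn node $z$, mark $\psi(z)$. When the stage ends, record $\hat f=h\circ\psi$. Call Resolve and return the recorded $\hat f$.

**Sweep.** Compute a maximum family of $s$ open paths with disjoint interiors, each oriented from $+1$ to $-1$, and a separator $X$. Each path gets a stack of subpaths, which initially holds the path itself.

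Put $\nu=\lceil\log n\rceil$ and repeat the following $2\nu$ times. For the top element of each stack, list its ends $u,v$ and a node $w$ that splits its edges as evenly as possible. Call Estimate once on the list of all $3s$ entries. Then make one *move* on each stack:

- If $(\hat f(u),\hat f(v))\ne(+1,-1)$ and the stack has more than one element, pop.
- Otherwise, if the top is a single edge, push a copy of it.
- Otherwise, push $[u,w]$ if $\hat f(w)=-1$, and push $[w,v]$ if $\hat f(w)=+1$.

Afterwards, the first edge of each top element is a *candidate*. Order the candidates uniformly at random. For $j=1,2,4,\dots$, with last value $s$, sample the ends of the first $j$ candidates. The sweep *fails* and stops as soon as fewer than half of these $j$ are cut edges. If this never happens, the sweep *succeeds* and samples $X$.

> **Algorithm 1.** Inputs: the graph $G$ and an integer $S$.
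>
> 1. Sample $S$ independent uniform nodes, called *seeds*. If their labels all agree, go to line 4.
> 2. Let $T$ consist of one marked positive seed, the root. Attach a negative seed and call Resolve.
> 3. Repeat the following *phase*:
>    - Sample one more independent uniform seed.
>    - Call Advance $\nu$ times, each time on any open path.
>    - Call Sweep.
>
>    If no open path exists when Advance or Sweep is due, go to line 4.
> 4. Return the discovered cut edges.

The tree is resolved whenever Advance or a stage of Estimate begins.

## 3. Analysis of the Batch Algorithm

### 3.1 Notation

Let $d$ be the shortest-path metric of $G$. The distance between two edges is the least distance between their ends. A shortest path between oppositely labeled nodes contains a cut edge, so $l_{\rm cut}\le l_n$. Put $Y=\log(l_n/l_{\rm cut})$.

Let $V_1,\dots,V_k$ be the components of $G-C$, and let $\beta=\min_i|V_i|/n$. Let $\Delta$ be the largest diameter of these components, measured in number of edges. A nonempty set consisting of all the edges between some $V_i$ and some other $V_j$ is a *cut component*, and $m$ is the number of cut components.

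For cut edges $e=\{x,y\}$ and $e'=\{x',y'\}$ with positive ends $x,x'$, put

$$
\delta(e,e')=d^{G-C}(x,x')+d^{G-C}(y,y')+\max\{l_e,l_{e'}\}.
$$

Following [1], $l_\kappa$ is the least $r$ such that any two edges of a cut component are linked by a chain of cut edges whose consecutive members have $\delta\le r$. If every cut component is a single edge, we set $l_\kappa=l_{\rm cut}$.

### 3.2 Cut Entropy

One large gap in the cut makes $l_\kappa$ large, and (1) then charges that gap to every boundary node. We instead count each scale separately. Let $N(r)$ be the largest number of cut edges at pairwise distance greater than $r$. The *cut entropy* is

$$
H=\int_{l_{\rm cut}}^{l_n}N(r)\,\frac{dr}{r\ln2}.
$$

**Lemma 1.** *Inequality (2) holds.*

*Proof.* The edges counted by $N(r)$ are disjoint, so $N(r)\le b/2$.

Now let $r\ge l_\kappa$, and choose $N(r)$ cut edges at pairwise distance greater than $r$. At most $m$ of them are the only chosen edge in their cut component. Consider any other chosen edge, and let $x$ be its positive end. A chain links it to a second chosen edge.

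The positive ends along this chain are boundary nodes. Consecutive ones are within distance $l_\kappa$, and the last is farther than $r$ from $x$. Hence, for each integer $1\le i\le r/(2l_\kappa)$, one of them has distance from $x$ in $((i-1)l_\kappa,il_\kappa]$. Counting $x$ itself, the closed ball of radius $r/2$ around $x$ contains at least $r/(2l_\kappa)$ boundary nodes.

These balls are disjoint, so $N(r)\le m+2bl_\kappa/r$. With $\lambda=\min\{l_\kappa,l_n\}$, integration gives

$$
H\le\frac b2\log\frac{\lambda}{l_{\rm cut}}+m\log\frac{l_n}{\lambda}+\frac{2b}{\ln2}
\le mY+\Big(\frac b2-m\Big)\log\frac\lambda{l_{\rm cut}}+3b. \qquad\square
$$

For unit lengths and $r\le l_n$, every ball of radius $r/2$ has at least $r/2$ nodes, so $N(r)\le2n/r$. Scales above $n/b$ then contribute only $O(b)$ to $H$. Thus $H$ also captures the refinement in [2, 3] that replaces $\log n$ by $\log(n/b)$.

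### 3.3 Query and Round Complexity

**Theorem 1.** *Let $0<\epsilon<1/2$ and $\Lambda=\ln(2n/\epsilon)$. Algorithm 1 runs in time polynomial in $S$ and the size of $G$, and has the following properties, with absolute implied constants.*

*(a) In every execution it uses $O(b\log n)$ rounds, and the number of samples is at most*
$$
S+H+2b\log(3+H/b)+O(b).
$$

*(b) If $S\ge S_0$, it returns $C$ with probability at least $1-\epsilon$.*

*(c) If $S\ge S_0$, then with probability at least $1-2\epsilon$ it returns $C$ within*
$$
O\left(\Big(\min\Big\{\Delta,\ \frac{n\Lambda}{S},\ \sqrt{n\Lambda}\Big\}+\Lambda\Big)\log^2n+Y\log n\right)
$$
*rounds.*

The algorithm needs no knowledge of $b$, $m$, $l_\kappa$, $l_{\rm cut}$ or $H$. If only a budget $B\le n$ is given, as in [1], take $S=\lfloor B/2\rfloor$. Whenever $B$ exceeds a suitable constant times $S_0+H+b$, the algorithm stays within the budget. With probability at least $1-2\epsilon$, it then recovers $C$ in $\tilde O(\min\{b,n/B\})$ rounds.

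For an example, take the $w\times w\times w$ torus with unit lengths and $w$ even. Label a node $+1$ when its first coordinate lies in $\{1,\dots,w/2\}$. The cut consists of two distant flat sheets that form one cut component, so $b=4w^2$ and $l_\kappa=\Theta(w)$. For constant $\epsilon$, the bounds of [1, 2] are $\Theta(n^{2/3}\log n)$ samples, taken one per round. Here $N(r)=O(w^2/r^2)$ for $1\le r\le l_n$, so Theorem 1 gives $O(n^{2/3})$ samples in $O(n^{1/3}\log^2n)$ rounds.

The proof charges the samples of Resolve to $H$. All other samples after line 1 are charged to the *progress*

$$
\Psi=\mu+\#\{\text{nodes that are ends of discovered cut edges}\}.
$$

Marking a node of a mixed segment leaves one mixed piece, so $\mu$ never decreases. Each mixed segment contains its own cut edge of $T$, and the cut edges of $T$ form a forest on $\partial C$. Hence $\mu<b$ and $\Psi\le2b$.

**Lemma 2.** *All calls of Resolve together take at most $H+2b\log(3+H/b)+13b$ samples. Each pass uses $O(\nu)$ rounds. At most $\min\{b,Y+1\}$ passes are not the last pass of their call.*

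*Proof.* Different searches find different cut edges of $T$, so there are fewer than $b$ searches. A pass with $j$ groups tests fewer than $2^j$ segments and searches at least $2^{j-1}$ of them. Tests therefore cost at most four samples per search. By (3), a pass uses $O(\nu)$ rounds.

*Narrow windows.* A narrow search changes $a$ to some $a'$ with $l_{\rm cut}\le a'\le a/2$, and costs at most $\log(a/(2a'))+3$ samples. Initially $a=2l_n$. Hence there are at most $Y+1$ narrow searches, and their logarithmic terms sum to at most $Y$. A pass without a narrow search resolves the tree, which proves the last assertion.

*The cost of one wide window.* Let $e$ be the edge found, and put

$$
\gamma_e=\log\max\{1,g_e/l_{\rm cut}\},\qquad c=a/4,\qquad w=\min\{l_e,c\},\qquad x=1+g_e/w.
$$

The choice of $u'$ and $v'$ gives $g_e+l_e>c$, so $g_e+w\ge c$. Also $w\ge l_{\rm cut}/4$, so $x\le5\cdot2^{\gamma_e}$. The function $-F'(t)=1/((3c+t)\ln^2(3+t/c))$ is decreasing. Therefore

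$$
\pi(e)\ge\frac{w}{2(3c+g_e+w)\ln^2\big(3+(g_e+w)/c\big)}
\ge\frac1{8x\ln^2(3+x)}
\ge\frac{2^{-\gamma_e}}{40(3+\gamma_e)^2}.
$$

By (3), the search costs at most $\gamma_e+2\log(3+\gamma_e)+9$ samples.

*Summing over wide windows.* The first branch has length at most $l_n$. The first call of Resolve therefore makes no wide search, and it leaves on that branch a cut edge $e_1$ that is a segment by itself.

Order $e_1$ and the edges found in wide searches by the time their branch was attached. Within a branch, order them by the pass that found them, breaking ties arbitrarily. Then $e_1$ comes first. We claim that

$$
d(e,e')\ge g_e\quad\text{whenever $e'$ precedes $e$.} \tag{5}
$$

Suppose that $e'$ lies on an earlier branch. The branch of $e$ was a shortest path to a tree containing $e'$. So the distance from $e$ to that tree equals its distance along the branch to the attachment node, which is at least $g_e$.

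Suppose instead that $e'$ lies on the same branch. Then $e'$ is outside the segment searched for $e$: either it was already a segment, or it was found in another segment during the same pass. Since the branch is a shortest path, (5) again follows.

By (5), the edges with $g_e>r$, together with $e_1$, are at pairwise distance greater than $r$. Hence at most $N(r)-1$ wide searches have $g_e>r$. Since $g_e\le l_n$,

$$
\sum_e\gamma_e=\int_{l_{\rm cut}}^{l_n}\#\{e:g_e>r\}\,\frac{dr}{r\ln2}\le H-Y.
$$

Padding the list of the $\gamma_e$ with zeros to length $b$ and using concavity gives $\sum_e\log(3+\gamma_e)\le b\log(3+H/b)$. Adding the costs of tests, narrow searches and wide searches proves the lemma. $\square$

In the next three lemmas, the counts of samples and rounds exclude those inside Resolve.

**Lemma 3.** *Advance takes at most three samples and increases $\Psi$.*

*Proof.* It samples at most the two ends of one edge and the node $p=\phi(z)$. If no $z$ is found, the sampled edge is a cut edge. It contains an inner node of $P$, which was unsampled before, so $\Psi$ grows.

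If $z$ is found and $f(z)\ne f(p)$, the new branch is a new mixed segment. Otherwise $f(p)=f(z)\ne h(p)$, so $p$ was an unmarked inner node of a segment. The tree was resolved, so both ends of this segment have label $h(p)$. Marking $p$ creates two mixed segments. $\square$

**Lemma 4.** *A call of Estimate during which $\mu$ grows by $x$ takes $O(1+x)$ samples and $O(\nu)$ rounds. Conditionally on the history before the call, the expected fraction of entries on which $\hat f$ is wrong is at most $1/100$.*

*Proof.* If a stage ends at a checkpoint $t>1/\eta$, then $\mu$ had grown by more than $\eta t/2$ at the preceding checkpoint. So $t\le(1+2x)/\eta$ in all cases. Each draw costs at most two samples, and $x<n$. This gives the bounds on samples and rounds.

For a uniform entry $z$, let

$$
A_1=\Pr_z[f(z)\ne f(\psi(z))],\qquad A_2=\Pr_z[f(\psi(z))\ne h(\psi(z))],
$$

where $h$ is taken at the moment $\hat f$ is recorded. The error fraction is at most $A_1+A_2$.

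*First stage.* Let $\xi_i$ indicate that the $i$-th attachment joins oppositely labeled nodes. Let $q_i$ be its conditional expectation given the earlier draws. Then $A_1=q_I$. Each attachment with $\xi_i=1$ increases $\mu$, so $\sum_{i\le\tau}\xi_i\le\eta\tau$.

Since $1-q(1-\exp(-1))\le\exp(-q/2)$ for $q\in[0,1]$, the process

$$
W_t=\exp\sum_{i\le t}(q_i/2-\xi_i)
$$

is a supermartingale. The stopping time $\tau$ is bounded, so $\mathbb E W_\tau\le1$. Using $\ln W_\tau\le W_\tau$ and $\tau\ge1/\eta$, we obtain

$$
\mathbb E A_1=\mathbb E\Big[\frac1\tau\sum_{i\le\tau}q_i\Big]\le2\eta+2\eta\,\mathbb E W_\tau\le4\eta.
$$

*Second stage.* Condition on the state at the start of this stage. The images $p_1,p_2,\dots$ of the draws under $\psi$ are independent and identically distributed, and the shape of $T$ is fixed. For a set $J$ of indices, let $h_J$ be the predictor defined by the old marks together with the nodes $p_j$, $j\in J$.

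Suppose that the stage ends at checkpoint $t$. Call a new mark *essential* if its label differs from that of the next mark toward the root. Removing all the other new marks does not change $h$.

Each essential mark is the lower end of its own mixed segment. The old mixed segments are single edges between old marks, so they survive and are distinct from these. There are thus at most $\eta t$ essential marks. Consequently $h=h_J$ for some $J\subseteq\{1,\dots,t\}$ with $|J|\le\eta t$, and $h_J$ is correct at all of $p_1,\dots,p_t$.

For fixed $t$ and $J$, the predictor $h_J$ is independent of the draws outside $J$, of which there are at least $t/2$. The probability that it has error above $1/200$ and is correct on all those draws is at most $\exp(-t/400)$. The number of sets $J$ is at most

$$
\exp\big(\eta t(1+\ln(1/\eta))\big)\le\exp(t/800).
$$

Summing $\exp(-t/800)$ over the checkpoints gives $\Pr[A_2>1/200]<10^{-5}$. Hence

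$$
\mathbb E[A_1+A_2]\le4\eta+1/200+10^{-5}<1/100. \qquad\square
$$

**Lemma 5.** *A sweep during which $\Psi$ grows by $x$ takes $O(\nu+x)$ samples and $O(\nu^2)$ rounds, and calls Resolve $4\nu$ times. Conditionally on the history before it, it succeeds with probability at least $3/4$.*

*Proof.* Lemma 4 bounds the cost of the $2\nu$ calls of Estimate. Each candidate confirmed to be a cut edge contains an inner node of its own path. These nodes are distinct and were unsampled when the sweep began. So at most $x$ candidates are confirmed.

If the checking reaches a value $j>1$, the preceding check confirmed at least $j/4$ candidates. Thus $j\le1+4x$ throughout. In particular, $|X|=s\le1+4x$ if the sweep succeeds. This proves the cost bounds.

Call a subpath *good* if its ends have true labels $(+1,-1)$, and *bad* otherwise. The *score* of a stack is the number of good elements minus the number of bad ones, leaving out the bottom element, which is good. Every move changes the score by $\pm1$.

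Call a move *accurate* if all three of its estimates are correct. An accurate move either pops a bad element or pushes a good one, so it raises the score.

Suppose that a stack has at most $\nu/2$ inaccurate moves. Its final score is then at least $\nu$, so it has a good element at height at least $\nu$, where the bottom has height 0. After $\nu$ halvings a subpath is a single edge. This element is therefore a cut edge, and all elements above it are copies of it. Hence the candidate of this stack is a cut edge.

By Lemma 4, the expected number of inaccurate moves over all stacks is at most $2\nu\cdot3s/100$. So the fraction $\rho$ of candidates that are not cut edges satisfies $\mathbb E\rho\le12/100$.

Given the candidates, let $\rho_j$ be the corresponding fraction among the first $j$ in the random order. The sequence $\rho_s,\rho_{s-1},\dots,\rho_1$ is a nonnegative martingale starting at $\rho$. By Doob's maximal inequality, it ever exceeds $1/2$ with probability at most $2\rho$. The sweep therefore fails with probability at most $24/100$. $\square$

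*Proof of Theorem 1.* (a) By Lemma 3, there are at most $2b$ calls of Advance. Each sweep follows $\nu$ of them, so there are at most $2b/\nu$ sweeps and $2b/\nu+1$ phases. By Lemmas 3 and 5, the samples outside Resolve number at most $S+O(b)$. Lemma 2 accounts for the rest.

Resolve is called $O(b)$ times, so it makes $O(b)$ passes. With Lemmas 2, 3 and 5, this gives $O(b\nu)$ rounds. The computation between rounds consists of polynomially many shortest-path, flow and alphabetic-tree constructions.

(b) Since $k\le1/\beta$, the initial seeds miss some $V_i$ with probability at most $(1-\beta)^S/\beta\le\epsilon$. Assume that they miss none, and let $e$ be an undiscovered cut edge.

From each end of $e$, follow a path inside its component of $G-C$ toward a seed, and stop at the first sampled node. These two paths and $e$ form an open path. The algorithm therefore cannot stop before all of $C$ is discovered.

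(c) Among the pairs

$$
(0,\Delta),\qquad(0,\lceil n\Lambda/S\rceil),\qquad\big(\lceil\sqrt{n\Lambda}\rceil,\lceil\sqrt{n\Lambda}\rceil\big),
$$

let $(j,D)$ be one with the smallest second entry. Regard all seeds as drawn in advance. Call a node *covered* if a path of at most $D$ edges in $G-C$ joins it to one of the first $S+j$ seeds.

The set of nodes within $D$ edges of a given node in $G-C$ is either a whole component or has more than $D$ elements. In the first case, which always occurs if $D=\Delta$, the node is covered on the event used in (b). In the second case, it is uncovered with probability at most

$$
\exp(-D(S+j)/n)\le\exp(-\Lambda)=\epsilon/(2n).
$$

So with probability at least $1-3\epsilon/2$, the event in (b) holds and all nodes are covered.

Assume this, and fix a cut edge $e$. It lies on a path $R_e$ that joins two of the first $S+j$ seeds, has at most $2D$ inner nodes, and contains no other cut edge. Suppose that $e$ is undiscovered when a sweep after phase $j$ begins. The smallest subpath of $R_e$ that contains $e$ and has sampled ends is then open. The separator of this sweep thus contains an unsampled inner node of $R_e$.

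It follows that $2D$ successful sweeps after phase $j$ discover $e$. This holds for every cut edge, so no open path then remains.

Put $M=4D+\lceil8\Lambda\rceil$. By Lemma 5 and Hoeffding's inequality, the probability that $M$ sweeps take place after phase $j$ with fewer than $2D$ successes is at most

$$
\Pr[\mathrm{Bin}(M,3/4)<M/2]\le\exp(-M/8)\le\epsilon/2.
$$

Thus, with probability at least $1-2\epsilon$, the algorithm returns $C$ within $j+M+1=O(D+\Lambda)$ phases. Each phase uses $O(\nu^2)$ rounds if we count only the last pass of each call of Resolve. By Lemma 2, the other passes add $O((Y+1)\nu)$ rounds in total. $\square$

The constant in the $O(b)$ term is large because $\eta$ is small, so the gain over (1) is asymptotic. If rounds do not matter, the sweeps and the extra seeds can be omitted. Lemmas 2 and 3 then give (a) and (b) with $19b$ in place of $O(b)$ in the sample bound.

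## 4. Lower Bounds

Both bounds below hold for unit lengths and for arbitrary randomized algorithms. The first is a counting argument, in the spirit of the near-optimality result in [2]. The second hides a random path, a device used for local search by Aldous [18].

**Theorem 2.** *Let $1\le m\le p$, $J\ge1$ and $K\ge2$ be integers. There are a graph and a family of signals, each with $m$ cut components, $b\le2p$, $l_n\le2JK+2$, $l_\kappa\le2K$ and $\beta\ge1/(m+2)$, such that recovering each cut with probability at least $1/2$ requires a budget of at least*
$$
m\log(JK)+(p-m)\log K-1.
$$

*Proof.* Take nodes $c_0,\dots,c_J$. Join each $c_{i-1}$ to $c_i$ by a *block* of $p-m+1$ internally disjoint paths of $K$ edges. Hang $m-1$ further paths of $JK$ edges from $c_0$. Add the same large number of leaves at $c_0$, at $c_J$, and at the far end of each hanging path.

Choose one block, one edge on each of its paths, and one edge on each hanging path. Label a node $+1$ exactly when it remains connected to $c_0$ after the chosen edges are deleted.

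There are one positive and $m$ negative components, and sufficiently many leaves ensure $\beta\ge1/(m+2)$. Two distinct cut edges in the block have $\delta=2K-1$, and every node is within distance $JK+1$ of $c_0$. So the parameters are as stated.

The family has $J^mK^p$ different cuts. For each choice of its random bits, an algorithm with budget $B$ has at most $2^B$ outputs. Hence $2^B\ge J^mK^p/2$. $\square$

Fix $m$, $p$ and $\epsilon$, and let $JK\to\infty$. By Lemma 1, the sample bound of Theorem 1 with $S=\lceil S_0\rceil$ is at most $1+o(1)$ times this lower bound. The leading coefficients in (2) are therefore the best possible for any algorithm, even a fully sequential one.

**Theorem 3.** *Let $n,b_0,B$ be positive integers such that $L=\lfloor\min\{b_0/4,\ n/(64B)\}\rfloor\ge1$. There are an $n$-node graph and a family of signals with $b\le b_0$, $m=1$, $\beta\ge1/3$, $l_n\le3$ and $l_\kappa\le4$ for which the following holds. If an algorithm uses at most $B$ samples and $R$ rounds, and recovers each cut with probability at least $2/3$, then*
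$$
R\ge L/\lceil\log(8B)\rceil .
$$

*Proof.* Put $w=\lceil\log(8B)\rceil$. Take $L$ layers, each a copy of $\{0,1\}^w$. Join $x_1\cdots x_w$ in one layer to $x_2\cdots x_w0$ and $x_2\cdots x_w1$ in the next. Add a node $v_-$ adjacent to all layer nodes. Add a node $v_+$ adjacent to $v_-$ and to the nodes $0^w$ and $0^{w-1}1$ of the first layer.

The layers contain fewer than $n/4$ nodes, and $n\ge64$. Give $v_+$ exactly $\lceil n/3\rceil$ leaves, and make all remaining nodes leaves of $v_-$. The diameter is at most 3.

For $y\in\{0,1\}^L$, let $u_i$ be the node $y_{i-w+1}\cdots y_i$ of layer $i$, where $y_i=0$ for $i\le0$. The positive nodes are $v_+$, its leaves, and $u_1,\dots,u_L$. Both classes are connected and have at least $n/3$ nodes. The boundary has $L+1$ positive nodes and at most $2L$ negative ones, so $b\le b_0$.

Every node of the path $v_+,u_1,\dots,u_L$ lies on a cut edge, and any two negative nodes are within distance 2 in $G-C$. Hence $l_\kappa\le4$.

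Suppose that $Rw<L$. Fix the random bits of the algorithm and choose $y$ uniformly. Consider a simulated run, cut off after $B$ samples or $R$ rounds. In round $j$, every request in a layer $i>jw$ is answered $-1$, and all other requests are answered correctly.

By induction, the requests of round $j$ depend only on $y_1,\dots,y_{(j-1)w}$. For $i>jw$, the node $u_i$ is uniform in its layer and independent of these bits. Each request is thus answered wrongly with probability at most $2^{-w}$. The simulated and real runs differ with probability at most $B2^{-w}\le1/8$.

The simulated output does not depend on $y_L$, so it is correct with probability at most $1/2$. The real run therefore succeeds with probability at most $5/8<2/3$, a contradiction. $\square$

In this family $H=O(b_0)$. Whenever $B$ exceeds a suitable constant times $b_0$, Theorems 1 and 3 show that the optimal number of rounds is $\min\{b_0,n/B\}$, up to logarithmic factors. Taking $b_0$ and $B$ of order $\sqrt n$ shows that the bound $\tilde O(\sqrt n)$ cannot be improved by a polynomial factor, even with the budget (1).

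## 5. Conclusions

The cost of searching for a cut in a weighted graph is bounded, to first order, by the cut entropy $H$. This gives the optimal leading constants in the parameters of weighted $S^2$, and on some graphs it removes the logarithmic factor from the bound. The same number of samples can be collected in a number of rounds that is optimal in the worst case, up to logarithmic factors.

Our results are theoretical, and we have not evaluated the algorithm experimentally. It would be useful to reduce the constant multiplying $b$, and to close the logarithmic gap between Theorems 1 and 3.
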